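# Random matchings by pairs and a few $d$-uplets: a lower bound above the frozen Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest partition of $N$ nodes into pairs and $d$-uplets, for fixed $d\ge3$ and independent exponential costs. A node sees $\epsilon$ cheap $d$-uplets for every cheap pair. The constraints are hard in the sense of Martin, Mézard and Rivoire, and for small $\epsilon$ the replica symmetric entropy vanishes at a positive temperature. We prove that their frozen Ansatz nevertheless fails for all small $\epsilon>0$: the minimal cost per node exceeds its prediction by at least a constant times $\epsilon^3$. For $d=3$ the outcome is decided by the inequality $3\zeta(3)>2\zeta(2)$. We also prove that essential uniqueness of the optimum is lost for every $\epsilon>0$.

## I. Introduction

Random matching problems have long been common ground for statistical physics, probability and computer science. When nodes are to be grouped into pairs, the replica symmetric (RS) prediction of Mézard and Parisi [1] for the minimal cost is now a theorem [2,3]. Martin, Mézard and Rivoire (MMR) [4] argued that another picture holds for $d$-uplets with $d\ge3$. The RS entropy then vanishes at a temperature $T_s>0$, the system freezes there, and the minimal cost is the RS energy at $T_s$. They attribute this frozen one-step replica symmetry breaking (1RSB) to *hard constraints*: in a perfect matching, the state of a hyperedge is determined by those of its neighbors. With $T_s=0$, their recipe also gives the right answer for pairs.

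In this work we ask how far their conclusions extend. We test them on the perfect matching problem that lies between the two cases, in which both pairs and $d$-uplets may be used. One conclusion extends all the way: any positive density of $d$-uplets produces nearly optimal matchings far from the optimum. The formula for the cost does not. With a small density $\epsilon$ of triples, the RS entropy vanishes at $T\simeq\epsilon\,\zeta(2)/\zeta(3)\simeq1.368\,\epsilon$, but replica symmetry is already broken just below $1.5\,\epsilon$. We turn this into a lower bound strictly above the frozen value, for triples and for every larger $d$. The conjecture of MMR for the problem with $d$-uplets only is not contradicted.

Section II defines the problem, reviews earlier work and states the results. Section III analyzes the RS equations. Section IV breaks replica symmetry and proves the lower bound, and Section V treats the excited states. Two appendices contain the existence proof for RS solutions and an interpolation argument.

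## II. Mixed matchings

### A. Definitions

Fix $d\ge3$ and $\epsilon>0$. The index $k$ always ranges over $\{2,d\}$, with $\epsilon_2=1$ and $\epsilon_d=\epsilon$. Each set of $k$ nodes among $N$, called a hyperedge, has an independent exponential cost of rate

$$\lambda_k=\epsilon_k\,(k-1)!/N^{k-1}.\tag{1}$$

A matching is a partition of the nodes into hyperedges, and $N$ is restricted to values for which one exists. We write $E_N$ for the minimal total cost. At temperature $T=1/\beta$ the free energy is

$$F_N(T)=-T\ln\sum_{\mathcal M}e^{-\beta\,\mathrm{cost}(\mathcal M)}\le E_N .$$

It is often convenient to give each hyperedge a Poisson process of *copies*, with costs of rate $\lambda_k$ on $(0,\infty)$. The cheapest copy is the original hyperedge, so $E_N$ is unchanged. We use throughout the Mecke formula [5]: for a Poisson process $\Pi$ of intensity $\nu$,

$$\mathbb E\sum_{b\in\Pi}\phi(b,\Pi\setminus b)=\int\mathbb E\,\phi(b,\Pi)\,\nu(db),$$

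and likewise for tuples of distinct points.

### B. Physical approach

The cavity equations of [4] carry over directly. Let $x,x_1,x_2,\dots$ be independent real fields with a common law, and put $S_j=x_1+\dots+x_j$. For each $k$, take a Poisson process of costs $\xi_b>0$ of rate $\epsilon_k$, and give its points the size $|b|=k$. The *offer* $y_b$ is $\xi_b$ minus an independent copy of $S_{k-1}$. An *RS solution* is a temperature $T>0$ together with a law such that

$$e^{-\beta x}\overset{\rm law}{=}R:=\sum_b e^{-\beta y_b}.\tag{2}$$

With $\sigma(l)=1/(1+e^{-l})$, its free energy, energy and entropy are

$$\begin{aligned}
f_{RS}&=\mathbb E x+T\sum_k\frac{k-1}{k}\,\epsilon_k\int_0^\infty\mathbb E\ln\big(1+e^{\beta(S_k-\xi)}\big)\,d\xi,\\
e_{RS}&=\sum_k\frac{\epsilon_k}{k}\int_0^\infty\xi\,\mathbb E\,\sigma\big(\beta(S_k-\xi)\big)\,d\xi,\qquad s_{RS}=\beta(e_{RS}-f_{RS}).
\end{aligned}\tag{3}$$

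The frozen Ansatz predicts $\mathbb E E_N/N\to e_{RS}$, evaluated at a solution with $s_{RS}=0$. MMR point out that this requires, besides hard constraints, that no instability and no discontinuous transition occur first. For the pure problem they check these conditions numerically.

Mixing two constraint sizes is an idea familiar from $(2+p)$-SAT [6]. Adomaityte, Toshniwal, Sicuro and Zdeborová [7] used the cavity method to study the recovery of a *planted* matching made of pairs and triples.

### C. Mathematical approach

For bipartite pairs, Aldous [2] proved the limiting cost and *asymptotic essential uniqueness*: matchings within $o(N)$ of the optimal cost differ from the optimum in $o(N)$ pairs. Wästlund [3] treated the complete graph, and Shkrob [8] has recently obtained the bipartite free energy at positive temperature. For $d\ge3$, the order of the optimum was determined by Frankston, Kahn, Narayanan and Park [9]. We know of no earlier rigorous test of the frozen formula in the mixed problem.

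Our lower bound belongs to the family of interpolation bounds introduced by Guerra [10] and adapted to diluted systems by Franz and Leone and by Panchenko and Talagrand [11]. The idea of refuting an RS formula by perturbing such a bound near Parisi parameter $m=1$ goes back to Toninelli [12]. Local instability is known to force symmetry breaking in a class of diluted models [13]. Here we interpolate over nodes, which suits the matching constraint, and we must control the perturbation uniformly as $\epsilon$ and $T$ vanish together.

### D. Results

Define

$$\tau_s=\frac{3(d-2)}{d}\,\frac{\zeta(2)}{\zeta(3)},\qquad \tau_i=\frac{3(d-2)}{2},\qquad\text{so that}\quad \frac{\tau_s}{\tau_i}=\frac{2\zeta(2)}{d\,\zeta(3)}<0.913 .\tag{4}$$

**Theorem 1.** *Fix $d\ge3$ and $\delta>0$. There are $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$.*

*(a) There is an RS solution with $s_{RS}=0$. Every RS solution has $s_{RS}<0$ if $T\le(\tau_s-\delta)\epsilon$, and $s_{RS}>0$ if $T\ge(\tau_s+\delta)\epsilon$.*

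*(b) Every RS solution with $\delta\le T/\epsilon\le\tau_i-\delta$ satisfies*

$$\liminf_{N\to\infty}\frac{\mathbb E E_N}{N}\ \ge\ \liminf_{N\to\infty}\frac{\mathbb E F_N(T)}{N}\ \ge\ f_{RS}+c\,\epsilon^3 .\tag{5}$$

By (4), when $\delta$ is small every solution of zero entropy falls under (b). **The frozen prediction is therefore too low by at least $c\epsilon^3$.** No uniqueness of the RS solution is assumed. The theorem also holds for costs uniform on $[0,1/\lambda_k]$ (Appendix B).

**Theorem 2.** *For every $d\ge3$ and $\epsilon>0$ there is $\delta>0$ with the following property. For all large $N$, with probability at least $\delta$, some matching of cost at most $E_N+1$ differs from the optimal one in at least $\delta N$ hyperedges.*

## III. Replica symmetric solution

In Sections III and IV we take $\epsilon\le1$. Constants $c,C$ depend only on $d$ unless stated otherwise, and all error terms are uniform over RS solutions.

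### A. Integral relations

The offers of size $k$ form a Poisson process of intensity $\epsilon_k\rho_k(y)\,dy$, where $\rho_k(y)=\mathbb P(S_{k-1}>-y)$. Put $\rho=\rho_2+\epsilon\rho_d$ and $Q(u)=\mathbb P(x>u)$, so that $\rho_2(y)=Q(-y)$. We realize $x$ as $-T\ln R$ and define the occupation probabilities $p_b=e^{-\beta y_b}/R$. The Mecke formula gives

$$\mathbb E\sum_{|b|=k}g(p_b)=\epsilon_k\int_0^\infty\mathbb E\,g\big(\sigma(\beta(S_k-\xi))\big)\,d\xi=\epsilon_kT\int_{\mathbb R}\mathbb P(S_k>Tl)\,g(\sigma(l))\,dl .\tag{6}$$

In particular the masses

$$\pi_k:=\mathbb E\sum_{|b|=k}p_b=\epsilon_kT\,\mathbb E\ln(1+e^{\beta S_k})$$

add up to one. We have $S_d\le\frac d2\max_{i<j}(x_i+x_j)$, and $\ln(1+e^{ay})\le a\ln(1+e^y)$ for $a\ge1$. Hence $\pi_d\le\epsilon\frac d2\binom d2\pi_2$. Together with (6), this yields

$$\pi_d\le C\epsilon,\qquad \mathbb E\sum_{|b|=k}p_b(1-p_b)\le\epsilon_kT.\tag{7}$$

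To compute the entropy, substitute $\beta\xi=\beta S_k-\ln\frac p{1-p}$ in $e_{RS}$, where $p=\sigma(\beta(S_k-\xi))$. By symmetry, the factor $S_k$ can be replaced by $kx_1$. In the Mecke formula $x_1$ is the field with $b$ deleted, so $\beta x_1=-\ln R-\ln(1-p_b)$. Subtracting $\beta f_{RS}$ then gives

$$s_{RS}=\mathbb E\sum_b g_{|b|}(p_b),\qquad g_k(p)=-\frac1k\,p\ln p+\frac{k-1}{k}(1-p)\ln(1-p).\tag{8}$$

The Mecke formula also gives $\mathbb E[R\phi(R)]=T\int_0^\infty\rho(-T\ln r)\,\mathbb E\phi(R+r)\,dr$. After a change of variables, this says that $x$ has the density

$$P(u)=\mathbb E\Big[\rho\big(u-T\ln(1-e^{\beta(u-x)})\big);\,x>u\Big],\qquad\text{whence}\quad Q(u)Q(-u)\le P(u)\le2 .\tag{9}$$

The lower bound uses that $\rho$ is nondecreasing. The upper bound shows that each $\rho_k$ is $2$-Lipschitz. In Appendix A we deduce the following.

**Lemma 1.** *For every $T_1$ there are $\gamma,C>0$, depending on $d$ and $T_1$, such that all RS solutions with $T\le T_1$ satisfy $\mathbb Ee^{\gamma|x|}\le C$.*

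In particular the quantities (3) are finite, and the manipulations above are legitimate.

### B. Zero temperature limit

**Lemma 2.** *As $\epsilon,T\to0$, the functions $Q$ and $P$ converge uniformly to $Q_0(u)=1/(1+e^u)$ and $P_0=Q_0(1-Q_0)$.*

*Proof.* Since $\rho$ is Lipschitz and $P\le2$, Eq. (9) gives $P(u)=Q(u)Q(-u)+O(\epsilon+T^2)$, uniformly in $u$. By Lemma 1 and equicontinuity, along any subsequence we can extract a uniform limit $Q_0$ which is the tail of a probability law. It satisfies $-Q_0'(u)=Q_0(u)Q_0(-u)$. As in [2], the density is therefore even. Thus $Q_0(-u)=1-Q_0(u)$, and the differential equation determines $Q_0$. ∎

We need three consequences. In this limit:

- $\mathbb P(S_d>0)\to1/2$;
- $\mathbb E\rho_2(x)^2\to1/3$;
- the density of $S_2$ converges uniformly to a continuous function, whose value at $0$ is $\int P_0^2=1/6$.

### C. Entropy crisis

**Lemma 3.** *As $\epsilon,T\to0$,*

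$$s_{RS}=\frac{\zeta(3)}{6}\,T\,(T-\tau_s\epsilon)+o(T^2+\epsilon T).\tag{10}$$

*Moreover, given $T_0>0$, if $\epsilon$ is small enough then all solutions with $T\ge T_0$ have $s_{RS}>0$.*

*Proof.* We insert (6) in (8), using $dl=dp/[p(1-p)]$ and

$$\int_0^1\frac{-\ln p}{1-p}\,dp=\zeta(2),\qquad\int_0^1\frac{\ln^2p}{1-p}\,dp=2\zeta(3),\qquad\int_0^1\frac{\ln p\,\ln(1-p)}{1-p}\,dp=\zeta(3).$$

The function $g_2(\sigma(l))$ is odd, and negative for $l>0$. It satisfies $\int_0^\infty l\,|g_2(\sigma(l))|\,dl=\zeta(3)/2$. By dominated convergence, the pairs contribute

$$T\int_0^\infty\mathbb P(|S_2|\le Tl)\,|g_2(\sigma(l))|\,dl=\Big(\frac{\zeta(3)}6+o(1)\Big)T^2 .$$

Since $\int g_d(\sigma(l))\,dl=-\frac{d-2}d\zeta(2)$, the $d$-uplets contribute $-\big(\frac{d-2}{2d}\zeta(2)+o(1)\big)\epsilon T$. This proves (10).

For the second claim, $g_d(p)\ge-p$ and (7) show that the $d$-uplets contribute at least $-C\epsilon$. The pairs contribute at least $cT\,\mathbb Ee^{-\beta|S_2|}$, because $\int_L^\infty|g_2(\sigma(l))|\,dl\ge ce^{-L}$ for $L\ge0$. For $T_0\le T\le100$, Lemma 1 bounds this contribution below by a positive constant.

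Now let $T\ge100$. We have $TQ(0)^2\ln2\le\pi_2\le1$. By (9),

$$\mathbb ES_2^+=\int Q(u)Q(-u)\,du\le2Q(0)<\tfrac14 .$$

For small $\epsilon$ we also have $\frac12\le\pi_2\le\mathbb ES_2^++T\,\mathbb Ee^{-\beta|S_2|}$. Hence $T\,\mathbb Ee^{-\beta|S_2|}\ge\frac14$. ∎

Lemma 3 gives the signs stated in Theorem 1(a). The existence of a solution with zero entropy is proved in Appendix A.

### D. Stability of the replica symmetric Ansatz

Put $n_b=|b|-1$. Section IV will show that the RS solution can be improved when the mean of

$$K=\sum_{a\ne b}n_an_b\,p_a^2p_b^2-\sum_bn_b\,p_b^2(1-p_b)^2\tag{11}$$

is positive and of order $\epsilon^2$. Call a probability vector *simple* if it is carried by one offer, or by two offers that both have size 2. Let $\Delta$ be the $\ell^1$ distance from $(p_b)$ to the set of simple vectors.

**Lemma 4.** *As $\epsilon,T\to0$,*

$$\mathbb EK=\frac1{18}\,T\,(\tau_i\epsilon-T)+o(T^2+\epsilon T),\qquad \mathbb E\Delta=O(T^2+\epsilon T).\tag{12}$$

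*Proof.* Let $V=\sum_bn_bp_b^2$, and let $V_b$ be the same quantity for the process with $b$ deleted. Then

$$K=\sum_bn_bp_b^2(1-p_b)^2(V_b-1),\qquad V-1=(d-2)\sum_{|b|=d}p_b^2-\sum_bp_b(1-p_b).$$

By (7), $\mathbb E|V-1|=O(\epsilon+T)$. The Mecke formula and $\int\sigma^2(1-\sigma)^2\,dl=1/6$ give

$$\begin{aligned}\mathbb EK&=T\sum_k(k-1)\epsilon_k\int\mathbb E\big[(V-1)\rho_k(x-Tl)\big]\,\sigma^2(1-\sigma)^2\,dl\\&=\frac T6\,\mathbb E\big[(V-1)\rho_2(x)\big]+O\big(T(\epsilon+T)^2\big).\end{aligned}$$

We apply the Mecke formula again to each part of $V-1$. First,

$$\mathbb E\Big[\rho_2(x)\sum_bp_b(1-p_b)\Big]=T\int\mathbb E\big[\rho(x-Tl)\,\rho_2(x-T\ln(1+e^l))\big]\,\sigma(1-\sigma)\,dl=\Big(\frac13+o(1)\Big)T .$$

Second,

$$\mathbb E\Big[\rho_2(x)\sum_{|b|=d}p_b^2\Big]=\epsilon\int\rho_d(y)\,\mathbb E\Big[\sigma(\beta(x-y))^2\,\rho_2\big(-T\ln(e^{-\beta x}+e^{-\beta y})\big)\Big]dy .$$

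By Lemma 1 the last integrand is at most $Ce^{-c|y|}$. The expectation inside it tends to $Q_0(y)Q_0(-y)=P_0(y)$. The integral therefore has the same limit as $\mathbb P(S_d>0)$, namely $1/2$. To leading order $\mathbb EK=\frac T6\big(\frac{d-2}2\epsilon-\frac T3\big)$, as claimed.

For $\Delta$, order the probabilities as $p_{(1)}\ge p_{(2)}\ge\cdots$. Move the mass of all but the first two onto the first. If either of the first two has size $d$, move $p_{(2)}$ as well. The result is simple, so

$$\Delta\le2\sum_{j\ge3}p_{(j)}+4\sum_{|b|=d}p_b(1-p_b).$$

Since $\rho\le2$, the gaps between successive offers dominate independent exponential variables of rate 2. Hence $\mathbb Ep_{(j)}\le(2T)^{j-1}$, and (7) completes the proof. ∎

## IV. Replica symmetry breaking

### A. A 1RSB bound

Fix $m\in[\frac12,1)$ and $t\in[0,1]$. We introduce a second, *inner* level of randomness, made of the variables

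$$U^{(n)}=\exp\big(\sqrt{nt}\,g-mnt/2\big),\qquad g\text{ standard Gaussian}.$$

Write $\|A\|=(\mathbb E_{\rm in}A^m)^{1/m}$. The symbol $\mathbb E$ is kept for all other, *outer*, randomness. The functional $\|\cdot\|$ is multiplicative on inner-independent variables. Moreover $\|U^{(n)}\|=1$, and $U^{(n)}$ is distributed as a product of $n$ independent copies of $U^{(1)}$.

After the inner law is reweighted by $(U^{(n)})^m$, the variable $1/U^{(n)}$ has the original law of $U^{(n)}$. Consequently

$$\|A+BU^{(n)}\|=\|AU^{(n)}+B\|\tag{13}$$

whenever the pair $A,B\ge0$ is inner-independent of $U^{(n)}$.

Attach to each offer an independent copy $U_b$ of $U^{(n_b)}$, and put $\Lambda=\sum_bp_bU_b$. Let $(R_j,\Lambda_j)$ be copies of $(R,\Lambda)$, independent at both levels. Define

$$L_p(A)=\ln\|(1-p)A+p\|-\ln\|A\|.$$

**Lemma 5.** *Every RS solution satisfies $\liminf\mathbb EF_N(T)/N\ge f_{RS}-T\,\Gamma$, where*

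$$\Gamma=\mathbb E\ln\|\Lambda\|+\sum_k\epsilon_k\int_0^\infty\mathbb E\Big[\frac1kL_p(\Lambda_1\cdots\Lambda_k)-L_p(\Lambda_1U^{(k-1)})\Big]d\xi\tag{14}$$

*and $p=e^{-\beta\xi}/(e^{-\beta\xi}+R_1\cdots R_k)$.*

The proof is in Appendix B. Our task is to make $\Gamma$ negative, of order $\epsilon^2$.

We use the following *moment bounds* repeatedly. Every variable to which $\|\cdot\|$ is applied below is a convex combination of products of boundedly many $U^{(1)}$'s. By Jensen's and Hölder's inequalities, its inner moments of any fixed order, positive or negative, are bounded by a constant. The positive moments of its derivatives in $\sqrt t$ are bounded too. So derivatives of $\ln\|A\|$ of any fixed order are bounded, and each differentiation in a direction $B$ contributes a factor at most a constant times an inner $L^q$ norm of $B$, for a fixed $q$.

### B. Reduction to a single node

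Define

$$D=\ln\Big\|\sum_bp_bU_b\Big\|-\sum_b\frac{n_b}{n_b+1}\,\ln\big\|1-p_b+p_bU^{(n_b+1)}\big\| .$$

**Lemma 6.** $\ \Gamma=\mathbb ED+O\big(T(\epsilon+T)^2\big)$.

*Proof.* In the $j$th copy of the process, pick the offer of size 2 with the largest probability. Call this probability $1-r_j$, and call its inner factor $U_j$. Then $\Lambda_j-U_j$ has inner $L^q$ norms $O(r_j)$. Also $r_j\le\sum_bp_b(1-p_b)+\sum_{|b|=d}p_b$, so $\mathbb Er_j=O(\epsilon+T)$ by (7).

For $v\in[0,1]^k$, put

$$\phi(v)=L_p\Big(\prod_{j}\big(U_j+v_j(\Lambda_j-U_j)\big)\Big),\qquad I=\phi(1,\dots,1)-\sum_j\phi(\mathbf e_j)+(k-1)\phi(0),$$

where the $\mathbf e_j$ are the unit vectors. By symmetry among the $k$ copies, the bracket in (14) has the same mean as $\frac1kI-\frac{k-1}k\phi(0)$. By (6) and (13), the terms $\phi(0)$ combine with $\mathbb E\ln\|\Lambda\|$ to give $\mathbb ED$.

It remains to bound $I$. By telescoping, it is a sum over $i<j$ of integrals of $\partial_i\partial_j\phi$ over unit squares. These mixed derivatives vanish at $p=0$ and at $p=1$, by multiplicativity of $\|\cdot\|$. The moment bounds give $|\partial_p\partial_i\partial_j\phi|\le Cr_ir_j$. Hence

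$$|I|\le Cp(1-p)\sum_{i<j}r_ir_j.$$

Finally, $\int_0^\infty p(1-p)\,d\xi\le T$ whatever the $R_j$, and the $r_j$ are independent. ∎

**Lemma 7.** *For every probability vector $(p_b)$,*

$$\Big|D+\frac{(1-m)t^2}{4}K\Big|\le C\big((1-m)^2t^2+t^3\big)\,\Delta .\tag{15}$$

*Proof.* The first point is that $D$ vanishes on simple vectors, for all $m$ and $t$. This is clear for a single offer. For two pairs with probabilities $p$ and $1-p$, it follows from (13):

$$\|pU_a+(1-p)U_b\|=\|1-p+pU^{(2)}\|=\|p+(1-p)U^{(2)}\|.$$

Next, $D$ is a smooth even function of $\sqrt t$. By the moment bounds, each of its derivatives in $\sqrt t$ is Lipschitz in $(p_b)$ for the $\ell^1$ distance. The sixth derivative vanishes on simple vectors, so it is $O(\Delta)$. The Taylor expansion of $D$ to order $t^2$ therefore has remainder $O(t^3\Delta)$. By the same continuity, it suffices to compute the coefficients for finitely supported vectors.

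The function $\Psi(t,h)=\ln\|\sum_be^{h_b}U_b\|$ satisfies, by the heat equation for $e^{m\Psi}$,

$$\partial_t\Psi=\frac12\sum_bn_b\big(\partial_b^2\Psi+m(\partial_b\Psi)^2-m\,\partial_b\Psi\big).$$

At $t=0$ we have $\partial_b\Psi=p_b=e^{h_b}/\sum_ae^{h_a}$. Put $\chi_{ab}=\partial_bp_a=p_a(\mathbf 1_{a=b}-p_b)$, and note that $\partial_b\chi_{ab}=(1-2p_b)\chi_{ab}$. Then, at $t=0$,

$$\begin{aligned}\partial_t\Psi&=\frac{1-m}2\sum_bn_b\chi_{bb},\\ \partial_t^2\Psi&=\frac{1-m}4\sum_{a,b}n_an_b\big[-2\chi_{ab}^2+(1-m)\omega_{ab}\big],\end{aligned}$$

where $\omega_{ab}=(1-2p_a)(1-2p_b)\chi_{ab}$.

The same formulas apply to $\ln\|1-p_b+p_bU^{(n_b+1)}\|$, keeping only the term $a=b$ and replacing $n_b$ by $n_b+1$. The first order in $t$ thus cancels in $D$, and

$$\partial_t^2D\big|_{t=0}=\frac{1-m}4\big[-2K+(1-m)J\big],\qquad J=\sum_{a\ne b}n_an_b\,\omega_{ab}-\sum_bn_b\,\omega_{bb}.$$

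The function $J$ is Lipschitz and vanishes on simple vectors, so $|J|\le C\Delta$. This proves (15). ∎

### C. Failure of the frozen Ansatz

*Proof of Theorem 1(b).* Let $\delta\le T/\epsilon\le\tau_i-\delta$, and let constants depend on $\delta$ as well. For small $\epsilon$, Lemma 4 gives $\mathbb EK\ge\delta^2\epsilon^2/20$ and $\mathbb E\Delta\le C\epsilon^2$. By Lemmas 6 and 7,

$$\Gamma\le\Big[-\frac{\delta^2}{80}(1-m)t^2+C(1-m)^2t^2+Ct^3\Big]\epsilon^2+C\epsilon^3 .$$

Choose first $1-m$ and then $t$ small enough that the bracket is negative. Neither choice depends on $\epsilon$. For small $\epsilon$ we obtain $\Gamma\le-c\epsilon^2$. Since $T\ge\delta\epsilon$, Lemma 5 yields (5). ∎

## V. Excited states

We now prove Theorem 2, without using the cavity equations. The idea is that the hyperedges which are nearly tied with the optimum form a graph of mean degree above 2, and a sparse random hypergraph has no small piece that dense.

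Here $\epsilon>0$ is arbitrary, and constants may depend on it. We work in the instance $G$ with Poisson copies, each copy counting as a separate hyperedge. Write $E(\cdot)$ for the optimal cost and $\mathcal M$ for the optimum of $G$. For a fixed set $S$ of $j$ nodes, let $W_j=E(G)-E(G-S)$.

### A. The effect of removing nodes

The bipartite assignment problem with exponential costs of rate 1 has mean optimum at most $\zeta(2)$ [14]. Split the nodes into two halves, after using the cheapest $d$-uplet if $N$ is odd. This shows that $\mathbb EE_N\le CN$.

A new hyperedge of size $k$ and cost $\xi$ enters the optimum exactly when $\xi<W_k$. The Mecke formula therefore gives

$$\mathbb EE_N=\sum_k\binom Nk\frac{\lambda_k}2\,\mathbb E(W_k^+)^2,\qquad\text{so}\qquad\mathbb E(W_k^+)^2\le C.\tag{16}$$

The same bound holds in the instance with $d$ nodes removed.

We claim that

$$\mathbb P(W_d\ge0)\ge c.\tag{17}$$

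By Markov's inequality, for one of the two values of $k$, with probability at least $1/4$ the optimum contains $N/4d$ or more hyperedges of size $k$ and cost at most $C$. Take any $r=2d/k$ of them, and let $S$ be their union. Erasing these $r$ hyperedges from $G$ cannot lower the optimal cost, while deleting the nodes of $S$ cannot raise it. The Mecke formula for $r$-tuples gives $cN^r\le(CN)^r\,\mathbb P(W_{2d}\ge0)$.

Now $W_{2d}=W_d+W_d'$, where $W_d'$ is the analogue of $W_d$ with $d$ nodes already removed. By (16) for $W_d'$, there is a constant $C_1$ with $\mathbb P(W_d\ge-C_1)\ge c$.

Finally, condition on a given node of the set defining $W_d$ lying in no hyperedge cheaper than $C_1$. This event has probability at least $e^{-(1+\epsilon)C_1}$. In law, the conditioning adds $C_1$ to all costs at that node, and so adds $C_1$ to $W_d$. This proves (17).

### B. The graph of ties

The *margin* of a hyperedge is the least excess cost of a matching that disagrees with $\mathcal M$ on it. For $\theta\le1$, let $\mathcal A$ and $\mathcal B$ be the sets of hyperedges of margin at most $\theta$ that lie inside and outside $\mathcal M$, respectively.

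If $v\in a\in\mathcal M$, the margin of $a$ equals the smallest margin among the other hyperedges through $v$. Whenever $a\in\mathcal A$, we draw for each $v\in a$ a link from $a$ to the hyperedge attaining this minimum. This defines a multigraph on $\mathcal A\cup\mathcal B$, and the margin is constant on each component. Distinct matchings almost surely have distinct costs. Hence *each component is contained in $\mathcal M\triangle\mathcal M'$, for a single matching $\mathcal M'$ of cost at most $E_N+\theta$.*

Let $q_v$ be the number of members of $\mathcal B$ through $v$. The number $\ell$ of links is the number of nodes with $q_v\ge1$, and $|\mathcal A|\le\ell/2$. Writing $\mathcal B_d$ for the set of $d$-uplets in $\mathcal B$, we have

$$2|\mathcal B|+(d-2)|\mathcal B_d|=\ell+\sum_v(q_v-1)^+.$$

The excess of links over vertices thus satisfies

$$X:=\ell-|\mathcal A|-|\mathcal B|\ \ge\ \frac12\Big(|\mathcal B_d|-\sum_v(q_v-1)^+\Big).$$

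A new hyperedge falls in $\mathcal B$ when $W_k<\xi\le W_k+\theta$. By (17) and the Mecke formula, $\mathbb E|\mathcal B_d|\ge c\theta N$.

Now condition on the hyperedges that avoid $v$. The values $\xi_b+E(G-b)$, for $b\ni v$, then form a Poisson process of intensity at most $1+\epsilon$. The variable $q_v$ counts its points within $\theta$ above the lowest one. Hence $\mathbb E(q_v-1)^+\le C\theta^2$.

Fix $\theta$ so small that $\mathbb EX\ge c_1N$ with $c_1>0$. Since $X\le N$, we have $X\ge c_1N/2$ with probability at least $c_1/2$.

### C. Distances

By (16), the mean number of members of $\mathcal A\cup\mathcal B$ with cost above $H\ge2$ is $O(N/H)$. Delete them, for a large constant $H$, and delete the isolated vertices. Each deletion lowers $X$ by at most $d$, and deleting an isolated vertex raises it. With probability at least $c_1/4$, we are left with excess at least $c_1N/4$ on at most $2N$ vertices.

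Some component, with $j$ vertices say, then has at least $(1+\gamma)j$ links, where $\gamma=c_1/8$. It is a set of $j$ hyperedges of cost at most $H$ that cover at least $(1+\gamma)j$ nodes more than once.

Expose the nodes of $j$ random hyperedges one at a time. Each repeats an earlier node with probability at most $2dj/N$. So, for $j\le N/2d$, the expected number of such sets is at most

$$\frac{(CN)^j}{j!}\,2^{dj}\Big(\frac{2dj}N\Big)^{(1+\gamma)j}\le\big[C'(j/N)^\gamma\big]^j .$$

For small $\delta$, the sum of these bounds over $1\le j\le2\delta N$ tends to zero. Thus $|\mathcal M\triangle\mathcal M'|\ge2\delta N$ with probability at least $c_1/4-o(1)$.

To return to the original instance, replace every copy in $\mathcal M'$ by the cheapest one. This does not increase the cost. It reduces the distance only at hyperedges of $\mathcal M$ that have a second copy within $\theta$ of the first, and their mean number is $O(1)$. Theorem 2 follows. ∎

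## VI. Conclusion

A small density of $d$-uplets puts the matching problem in a regime described by neither of the two known pictures. Essential uniqueness is lost, yet the frozen formula is wrong, although the constraints are hard and the RS entropy does vanish. The stability condition that MMR checked numerically is therefore not a consequence of these two properties, even among perfect matchings with uniform costs.

The error is at least comparable to the whole effect of freezing. A formal integration of (10) shows that the frozen Ansatz raises the zero temperature RS energy by about $\zeta(3)(\tau_s\epsilon)^3/36$, which is the order of our lower bound on what it misses.

We have not proved a matching upper bound, nor that replica symmetry holds above $\tau_i\epsilon$. If the conjecture of [4] is right for the pure problem, one expects a critical density of $d$-uplets beyond which the frozen Ansatz becomes exact. Locating it remains open.

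## Appendix A: Tails and existence of RS solutions

As in [4], we also consider the cavity equation with a chemical potential $\mu\in[0,\infty]$, namely $e^{-\beta x}\overset{\rm law}=e^{-\beta\mu}+R$. For finite $\mu$ we have $x<\mu$, and for $u<\mu$ the formula for $P(u)$ in (9) acquires a factor $1/(1-e^{\beta(u-\mu)})\ge1$. The inequality $P(u)\ge Q(u)Q(-u)$ therefore persists.

*Proof of Lemma 1, uniformly in $\mu$.* This inequality gives $Q(u)\le Q(0)e^{-uQ(0)}$ for $u\ge0$, so $\mathbb Ex^+\le1$. The Laplace transform of a Poisson sum gives

$$-\ln\mathbb E\exp(-e^{-\beta u}R)\le\sum_k\epsilon_k\,\mathbb E\int_0^\infty\min\big(1,e^{\beta(S_{k-1}-u-\xi)}\big)\,d\xi .\tag{18}$$

At $u=0$ the right side is at most $d+2T_1$. Hence $\mathbb P(R\le C)\ge c$. Since $-T\ln(e^{-\beta\mu}+R)\ge-T\ln(1+R)$, it follows that $Q(-a)\ge c$ for some constant $a$.

Then $P\ge cQ$ on $[a,\infty)$, which gives an exponential upper tail. Choose $\gamma\le1/T_1$ with $\mathbb Ee^{\gamma x}\le C$. As $\min(1,e^{\beta y})\le e^{\gamma y}$, the right side of (18) is at most $Ce^{-\gamma u}$. Thus $\mathbb P(R>e^{\beta u})\le Ce^{-\gamma u}$, which gives an exponential lower tail. Halving $\gamma$ finishes the proof. ∎

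*Existence in Theorem 1(a).* Let $\mathcal I=[\tau_s\epsilon/2,100]$. For any $T\in\mathcal I$ and any law $\mathcal P$ of the fields, define $s(T,\mathcal P)$ by inserting the last member of (6) in (8). This function is continuous for weak convergence, because $g_k\circ\sigma$ is integrable.

Fix $\mu<\infty$ and consider laws supported in $(-\infty,\mu]$. We define a map on pairs $(T,\mathcal P)$. The new temperature is the point of $\mathcal I$ nearest to $T-s(T,\mathcal P)$. The new law is that of $-T\ln(e^{-\beta\mu}+R)$.

The new laws form a tight family, by (18). The map is continuous, because the Laplace exponent of $R$ is a sum of means of continuous functions of $(T,S_{k-1})$, each bounded by a multiple of $1+S_{k-1}^+$. The Schauder–Tychonoff theorem gives a fixed point.

Let $\mu\to\infty$ along a subsequence. By the uniform exponential tails, the fixed points converge to an RS solution for which $T$ is the point of $\mathcal I$ nearest to $T-s_{RS}$. If $s_{RS}>0$, then $T$ is the left endpoint, and if $s_{RS}<0$, it is the right endpoint. For small $\epsilon$, Lemma 3 excludes both cases. Hence $s_{RS}=0$. ∎

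With $T$ held fixed, the same argument gives an RS solution at every temperature.

## Appendix B: Interpolation over the nodes

We prove Lemma 5. We use the differentiation formula for Poisson processes [5, Ch. 19]: the derivative of a mean with respect to the intensity is the mean effect of adding one point, integrated against the derivative of the intensity. In each application the effect of a point is bounded by an integrable function, so the formula extends to infinite intensities by truncation.

**The interpolating system.** Fix $z\in(0,1)$. A *ghost* is an independent copy of $h=1/(z+R\Lambda)$, with its inner law reweighted by the density $(z+R\Lambda)^m/\|z+R\Lambda\|^m$. Thus $h\le1/z$. For $A,B\ge0$ inner-independent of the ghost,

$$\|A+Bh\|=\frac{\|A(z+R\Lambda)+B\|}{\|z+R\Lambda\|},\tag{19}$$

where the right side uses the original inner law of $\Lambda$.

At time $u\in[0,1]$, take a Poisson number of nodes, with mean $uN$. For each $k$ and each $0\le j\le k$, every set of $j$ nodes carries a Poisson process of hyperedges, with costs of rate

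$$\lambda_{k,j}=\lambda_k\,\frac{((1-u)N)^{k-j}}{(k-j)!}.$$

Such a hyperedge has weight $e^{-\beta\xi}$ times the product of $k-j$ ghosts of its own. Let $Z$ be the sum, over families of disjoint hyperedges, of the product of their weights, with a factor $z$ for each uncovered node. Put $\varphi(u)=\mathbb E\ln\|Z\|$.

Write $Z_{-S}$ for the partition function with the nodes of $S$ deleted. Then $Z_{-S}\le z^{-|S|}Z$. Adding a hyperedge therefore multiplies $Z$ by a factor between $1$ and $1+e^{-\beta\xi}z^{-k}$.

**The endpoints.** At $u=0$ there are no nodes, and

$$\varphi(0)=N\sum_k\frac{\epsilon_k}k\int_0^\infty\mathbb E\ln\|1+e^{-\beta\xi}h_1\cdots h_k\|\,d\xi .$$

At $u=1$ there are no ghosts. Adding an $n$th node changes $\mathbb E\ln Z$ by $O((1+n/N)^{d-1})$, with a constant depending on $z$ and $T$. Fixing the number of nodes to be $N$ thus costs $O(\sqrt N)$. Keeping only the perfect matchings, we get

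$$-\beta\,\mathbb EF_N(T)\le\varphi(1)+O(\sqrt N).$$

This inequality also holds for uniform costs. Couple the uniform cost of each hyperedge monotonically with the cost of its cheapest copy. The total weights of the hyperedge in the two models then differ by $O(\lambda_k^2)$ in mean. Since $\ln Z$ is $z^{-k}$-Lipschitz in this weight, $\mathbb E\ln Z$ changes by $O(1)$ in all.

**The derivative.** Condition on the outer randomness of the system. Let $\|\cdot\|_*$ refer to the inner law reweighted by $Z^m$. A new node multiplies $Z$ by $z+\sum_bY_b$. Here $b$ runs over its hyperedges, and $Y_b$ is the weight of $b$ times $Z_{-S}/Z$, where $S$ is the set of old nodes in $b$. These hyperedges, marked with the outer data of their ghosts, form a Poisson process. Call its intensity $\nu_1$.

Let $\nu_0$ be the intensity of the offers, to which we associate $Y_b=e^{-\beta y_b}U_b$. For any mixture $\nu$ of $\nu_0$ and $\nu_1$, with Poisson process $\Pi_\nu$, set

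$$\psi(\nu)=\mathbb E\ln\Big\|z+\sum_{b\in\Pi_\nu}Y_b\Big\|_*,\qquad \kappa(\nu)=\int\mathbb E\ln\|1+Y_bh\|_*\;\nu(db),$$

where $h$ is a fresh ghost.

For $j<k$ we have $\partial_u\lambda_{k,j}=-N\lambda_{k,j+1}$. Also, a hyperedge on $S$ has exactly one more ghost than a hyperedge made of $S$ and the new node. Therefore

$$\varphi'(u)=N\,\mathbb E\big[\psi(\nu_1)-\kappa(\nu_1)\big].$$

**Concavity.** We claim that $\psi(\nu_s)$ is concave in $s$, where $\nu_s=(1-s)\nu_0+s\nu_1$. Let $(w_\alpha)$ be a Poisson process of intensity $w^{-1-m}dw$ on $(0,\infty)$, as in Ruelle [15]. If the $A^\alpha$ are independent inner copies of $A$, then $\sum w_\alpha A^\alpha$ has the law of $\|A\|_*\sum w_\alpha$. Up to an additive constant, $\psi(\nu_s)$ is thus the mean of the logarithm of

$$\Sigma=z\sum_\alpha w_\alpha+\sum_{b\in\Pi_{\nu_s}}\ \sum_\alpha w_\alpha Y_b^\alpha .$$

Condition on the $w_\alpha$ and on the copies of the inner variables of the old system. All remaining inner variables are independent marks of the points $b$. Hence $\Sigma$ is a constant plus a Poisson sum whose intensity is affine in $s$. Its Laplace transform is the exponential of an affine function of $s$, and so is convex in $s$. The identity $\ln\Sigma=\int_0^\infty(e^{-r}-e^{-r\Sigma})\,dr/r$ proves the claim.

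A point of $\nu_1$ raises the logarithm in $\psi$ by at most $e^{-\beta\xi}z^{-k}$. A point of $\nu_0$ raises it by at most $\ln(1+Ce^{-\beta y}/z)$, which is integrable by Lemma 1. By (19), the derivative of $\psi(\nu_s)$ at $s=0$ is $\kappa(\nu_1)-\kappa(\nu_0)$. Concavity now gives

$$\psi(\nu_1)-\kappa(\nu_1)\le\psi(\nu_0)-\kappa(\nu_0).$$

The right side does not depend on the system. Integrating over $u$, we find

$$\limsup_{N\to\infty}\frac{-\beta\,\mathbb EF_N(T)}N\le\psi(\nu_0)-\kappa(\nu_0)+\frac{\varphi(0)}N .$$

**The limit $z\to0$.** By (2), an offer of size $k$ can be written $e^{-\beta y}=e^{-\beta\xi}/(R_2\cdots R_k)$. Using (13) and (19), the three terms converge as follows:

$$\begin{aligned}
\psi(\nu_0)&\to\mathbb E\ln R+\mathbb E\ln\|\Lambda\|,\\
\kappa(\nu_0)&\to\sum_k\epsilon_k\int_0^\infty\mathbb E\big[-\ln(1-p)+L_p(\Lambda_1U^{(k-1)})\big]\,d\xi,\\
\varphi(0)/N&\to\sum_k\frac{\epsilon_k}k\int_0^\infty\mathbb E\big[-\ln(1-p)+L_p(\Lambda_1\cdots\Lambda_k)\big]\,d\xi .
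\end{aligned}$$

The convergence is dominated. Indeed, $(z+R\Lambda)/(z+R)$ obeys the moment bounds of Section IV A, so the first integrand is at most $|\ln R|+C$ in absolute value, and the other two are at most $C|\ln(1-p)|$. The limits combine to $-\beta f_{RS}+\Gamma$, which proves Lemma 5. ∎
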